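# Reordering Honest Preferences Defeats One-Pass Reward Modeling Unless the Link Is Rational

Claude

*Autonomous unpublished manuscript*

## Abstract

One-pass reward modeling matches the accuracy of maximum likelihood without storing past comparisons. Maximum likelihood, however, does not depend on the order of the data, whereas one-pass guarantees fail when arrival times depend on the labels. We ask how much memory it takes to remove this weakness. Let $T$ comparisons be drawn i.i.d. from a well-specified Bradley–Terry model in dimension $d$, with bounded rewards and sparse isotropic features. We show that moving about one percent of them to the front, without changing any label, can force squared error $\Omega(d^{1-\gamma}/M)$ on every $M$-bit learner. This holds for any fixed $\gamma>0$ and any polynomial horizon. Keeping a random subsample is therefore essentially optimal, and matching maximum likelihood takes memory nearly linear in $T$. We also identify exactly which preference models behave this way. If the link is a rational function of degree $D$, then $\widetilde O(d^{D+1})$ bits give error $\widetilde O(d/T)$ in any order. For every other link, including Thurstone's, the lower bound applies.

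## 1 Introduction

Reinforcement learning from human feedback (RLHF) fits a reward model to pairwise comparisons. When comparisons keep arriving, refitting the maximum likelihood estimator (MLE) requires storing all of them. Li, Qian, Zhao and Zhou [1] replace the MLE by an online mirror descent estimator that stores one vector and one $d\times d$ matrix. They prove guarantees for passive collection, active collection and deployment.

The replacement gives up one property. The MLE is a function of the *dataset*, while a one-pass estimator is a function of the *sequence*. Its analysis needs each label to follow the preference model conditionally on everything that arrived earlier. This can fail even when every label is honest. Users who like the first response may answer sooner, surprising votes may wait in a review queue, or a dataset may be sorted by a score that uses the labels. None of this affects the MLE once all the data are in. This suggests a question:

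> *Can a reward model discard its data and still be as indifferent to their order as the MLE?*

For the Bradley–Terry (BT) model the answer is no. Under a mild reordering, a learner's effective sample size is essentially its memory. In general, the answer depends only on whether the link between reward gaps and preference probabilities is a rational function. Table 1 summarizes the results.

**Table 1.** Squared error and storage, for constant sparsity and $d\le M\le T\le \mathrm{poly}(d)$.

| Order | Link | Feature law | Error | Bits | Reference |
|---|---|---|---|---|---|
| as generated | any | unknown | $O(d/T)$ | $\widetilde O(d)$ | classical (Proposition 1) |
| arbitrary | any | unknown | $\widetilde O(d/M)$ | $M$ | classical (Proposition 1) |
| 1% moved forward | not rational | unknown | $\Omega(d^{1-\gamma}/M)$ | $M$ | Corollary 1 |
| arbitrary | rational, degree $D$ | unknown | $\widetilde O(d/T)$ | $\widetilde O(d^{D+1})$ | Theorem 2 |
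| arbitrary | any | known | $O(d/T)$ | $\widetilde O(d)$ | Proposition 2 |

The paper makes three contributions.

- We prove a nearly tight tradeoff between memory and error for reordered, well-specified preference data. It holds for all randomized learners.
- We show that order-robust learning with $\mathrm{poly}(d,\log T)$ memory is possible exactly for rational links. The exponent of $d$ grows linearly with the degree of the link.
- We derive consequences for policy learning, query design and order-invariant summaries. In particular, a small summary can be statistically efficient for BT data only if it depends on their order.

**Organization.** Section 2 discusses earlier work and Section 3 gives the model. Section 4 contains the construction and the main theorems, Section 5 their applications, and Section 6 concludes. All proofs are in the appendix.

## 2 Related Work

**One-pass estimation and stream order.** The estimator of [1] builds on efficient algorithms for logistic bandits [2, 3]. These allow adaptively chosen features, but not arrival times that depend on labels. Reward-dependent delays have been studied in bandits [4], where the difficulty is feedback that has not yet arrived. Here all feedback arrives, and the only obstacle is memory. Separations between random and adversarial order are known for other streaming problems, such as selection [5].

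**Compressing logistic regression.** Munteanu et al. [6] prove a nearly linear space bound for multiplicative approximation of the optimal logistic loss. Dexter et al. [7] prove a $\widetilde\Omega(d/\epsilon^2)$ bound for approximating the loss function. Both allow worst-case labels. Our dataset must be an i.i.d. sample from the model, and the learner only has to estimate the true parameter. This lets it use any consistent objective, so hardness of the logistic loss does not suffice. On the positive side, Karnin and Liberty [8] construct coresets for parameters of small norm, and Huggins et al. [9] store polynomial approximate sufficient statistics. Theorem 2 combines the latter idea with the standard weight representation of proper losses [10].

**Memory lower bounds for learning.** Following Raz [11], memory bounds have been proved for planted local constraints [12] and noisy parities [13]. A recent preprint [14] obtains the optimal dependence $\eta^{-2}$ on the bias $\eta$ of a noisy parity, including for sparse equations. We do not claim that dependence as new. We need a version with constant sparsity in which the secret is disclosed after the stream, and we prove it directly. The proof combines hypercontractivity, as used by Gavinsky et al. [15], with the decomposition of Forbes and Kelley [16].

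Hiding a signal in high-degree terms is standard in statistical query lower bounds [17, 18], and dual witnesses for rational degree appear in [19]. The new step here is to produce such a signal by reordering a correctly specified sample.

## 3 Problem Setup

A comparison between responses $a,a'$ to a prompt $x$ is recorded as $z=\phi(x,a)-\phi(x,a')\in\mathbb R^d$ and a label $y\in\{0,1\}$. The reward is $\phi(x,a)^\top\theta^*$, and
$$\mathbb P(y=1\mid z)=F(z^\top\theta^*).$$

**Definition 1 (Link).** A link is a continuously differentiable function $F:[-1,1]\to(0,1)$ with $1/\kappa\le F'\le1$. Its *degree* $\deg F$ is the least $D$ such that $QF=P$ on $[-1,1]$ for polynomials $P$ and $Q\neq0$ of degree at most $D$. If no such $D$ exists, then $\deg F=\infty$. We call $F$ *rational* if its degree is finite.

The BT link $\sigma(v)=1/(1+e^{-v})$ has $\kappa<6$ and infinite degree. Thurstone's Gaussian link also has infinite degree. The linear link $1/2+v/4$ has degree one.

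We work with a deliberately easy class of instances.

**Assumption 1.** The sparsity $K$ divides $d$, and $\theta^*\in\Theta=[-1,1]^d$. The $T$ comparisons are i.i.d. Each $z$ has exactly $K$ nonzero entries, each equal to $\pm1/K$. The law $\nu$ of $z$ satisfies $\Sigma:=\mathbb E zz^\top=I/(Kd)$.

The learner knows $F,K,d,T$, but not the instance $(\nu,\theta^*)$. Its error is
$$\mathcal R(\hat\theta)=\mathbb E_{z\sim\nu}\big(z^\top(\hat\theta-\theta^*)\big)^2=\frac{\|\hat\theta-\theta^*\|_2^2}{Kd}.$$

**Remark 1.** One may view a response as a set $a$ of at most $K$ tokens, with $\phi=\mathbf 1_a/K$. This satisfies the linear reward assumption of [1] with $L\le1$ and $B\le\sqrt d$. All reward gaps lie in $[-1,1]$, so preferences never saturate.

**Definition 2 (Learner).** An $M$-bit learner keeps a state $S_t\in\{0,1\}^M$. It computes $S_t$ from $t$, $S_{t-1}$, the $t$-th arriving comparison and its random coins. Its output is a function of $S_T$ and the coins. Computation is unrestricted.

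**Definition 3 (Order).** An *arbitrary order* is a permutation that may depend on the instance and the data, but not on the learner's coins. A *$\rho$-early rule* is the following special case. Each comparison is marked independently with a probability $e(z,y)\le\rho$. Marked comparisons arrive first, and each group keeps its original order.

Our order-robust upper bounds allow arbitrary orders. Our lower bounds use only $\rho$-early rules.

## 4 Our Framework

We first record two baselines. We then describe the construction and state the guarantees.

### 4.1 Two baselines

The following bounds come from stochastic gradient descent [20] and reservoir sampling [21].

**Proposition 1.** *Under Assumption 1:*

1. *In the original order, $O(d\log (2T))$ bits suffice for $\mathbb E\mathcal R\le2\kappa^2d/T$.*
2. *In an arbitrary order, for each $1\le m\le T$, $O(mK\log(2d))$ bits suffice for $\mathbb E\mathcal R\le2\kappa^2d/m$.*

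The second learner ignores all but $m$ comparisons. We will show that little more is possible.

### 4.2 Hiding a reward in the order

Write $d=Kn$ and $k=K-1$, and split the coordinates into $K$ blocks of size $n$. The first $k$ blocks hold a *key* $\beta\in\{\pm1\}^{k\times n}$. The last holds a small *payload* $\delta\omega$, where $\omega\in\{\pm1\}^n$. Thus
$$\theta^*=(\beta,\delta\omega).$$
For indices $j_1,\dots,j_k,i\in[n]$ and signs $s_1,\dots,s_k$, put
$$z=\frac1K\Big(\sum_{r=1}^ks_r\mathbf e_{r,j_r}+\mathbf e_{K,i}\Big),\qquad \xi_r=s_r\beta_{r,j_r},\qquad\tau=\delta\omega_i. \tag{1}$$
Then $F(z^\top\theta^*)=p_\tau(\xi)$, where
$$p_\tau(\xi)=F\Big(\frac{\xi_1+\dots+\xi_k+\tau}{K}\Big).$$

Changing the payload changes the win rate of every comparison. The next lemma produces this change by adjusting the frequencies of wins and losses in a pattern with no low-degree component.

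**Lemma 1.** *Let $q$ be an integer with $1\le q\le\deg F$. There are $K\ge2q$, $C>0$ and $\delta_0\in(0,1]$ with the following property. For every $|\tau|\le\delta_0$ there are functions $u_0^\tau,u_1^\tau$ on $\{\pm1\}^{K-1}$ such that $\|u_y^\tau\|_\infty\le C|\tau|$, all their Fourier coefficients of degree below $q$ vanish, and*
$$p_0+u_1^\tau=p_\tau\,(1+u_0^\tau+u_1^\tau). \tag{2}$$
*For $F=\sigma$ one may take $K=2q$.*

For a small constant $\alpha>0$, define the joint law of a comparison and its mark by the following densities. They are taken with respect to the uniform choice of $z$ in (1).
$$
\begin{array}{c|cc}
 & y=1 & y=0\\ \hline
\text{early} & \alpha+u_1^\tau(\xi) & \alpha+u_0^\tau(\xi)\\
\text{late} & p_0(\xi)-\alpha & 1-p_0(\xi)-\alpha
\end{array} \tag{3}
$$
By (2), the pooled data follow the preference model exactly. The late data reveal the key, but their law does not involve the payload. The early data contain the payload, but only multiplied by parities of at least $q$ key bits. The learner must therefore compress the early data before it knows how to read them.

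The second lemma limits what such a compression can retain. Let $\beta$ be a uniform sign vector, and write $\chi_V(\beta)=\prod_{v\in V}\beta_v$. Under $\mathbb P_0$, let $W_1,\dots,W_T$ be i.i.d. on a finite set and let $\zeta_1,\dots,\zeta_T$ be uniform signs, all independent of each other and of $\beta$. Each $W_t$ determines a set $V_t$ of key coordinates and a number $c_t\in[-\eta,\eta]$. Define $\mathbb P_1$ by
$$\frac{d\mathbb P_1}{d\mathbb P_0}=\prod_{t=1}^T\big(1+c_t\zeta_t\chi_{V_t}(\beta)\big).$$
For $J\subseteq[T]$, let $V_J$ be the symmetric difference of the sets $V_t$ with $t\in J$.

**Lemma 2.** *Let $\ell$ be an integer with $1\le\ell\le M$, and suppose $\eta^2\le\ell/(16M)$. Let $G$ count the sets $J$, including the empty set, with $|J|\le2\ell$ and $V_J=\emptyset$. Suppose $\mathbb E_0G\le2$. Then every deterministic $M$-bit algorithm reading $(W_t,\zeta_t)_{t\le T}$ and every $[0,1]$-valued function $\varphi$ satisfy*
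$$\mathbb E_1\varphi(S_T,\beta)\le2^{\ell+1}\sqrt{\mathbb E_0\varphi(S_T,\beta)}+2T\,2^{-\ell}.$$

The test $\varphi$ is allowed to know the key. This lets us treat the entire late phase as part of the test.

### 4.3 Theoretical guarantees

**Theorem 1.** *Fix a link $F$, an integer $3\le q\le\deg F$ and $\rho\in(0,1)$. Let $K$ be given by Lemma 1. There are $c,d_0>0$ such that the following holds whenever*
$$K\mid d,\qquad d\ge d_0,\qquad T\le d^{(q-1)/2},\qquad M\ge d.$$
*For every randomized $M$-bit learner there are an instance satisfying Assumption 1 and a $\rho$-early rule under which, with probability at least $1-1/d$,*
$$\mathcal R(\hat\theta)\ge c\,\frac dM\,T^{-2/q}.$$

For a link of infinite degree we may take $q=\lceil2A/\gamma\rceil+1$. Together with Proposition 1, this gives the main tradeoff.

**Corollary 1.** *Let $F$ be a link that is not rational. Fix $A\ge1$ and $\gamma,\rho\in(0,1)$. There are constants $K,c,C$ such that, for all large multiples $d$ of $K$ and all $d\le M\le T\le d^A$,*
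$$c\,\frac{d^{1-\gamma}}M\ \le\ \inf_{M\text{-bit learners}}\ \sup_{\text{instances, orders}}\mathbb E\mathcal R\ \le\ C\,\frac{d\log d}M.$$
*The lower bound needs only $\rho$-early rules. For the BT link, $K=O(A/\gamma)$.*

**Comparison with the original order.** Error $\widetilde O(d/T)$ takes $\widetilde O(d)$ bits before reordering and $\widetilde\Omega(T/d^\gamma)$ bits afterwards. The whole dataset occupies only $O(T\log d)$ bits. A learner with $\widetilde O(d^2)$ bits, such as the estimator of [1] at polylogarithmic precision, has worst-case error $\widetilde\Omega(d^{-1-\gamma})$ however large the exponent $A$ is.

Rational links behave differently. We state the upper bound so that it also covers rational approximations.

**Theorem 2.** *Let $P,Q$ be polynomials of degree at most $D$, and let $\Lambda\ge1$. Suppose that on $[-1,1]$,*
$$Q\ge1,\qquad|P-QF|\le\varepsilon,\qquad|P|,\,|P-Q|\le\Lambda.$$
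*For every $K$, a deterministic learner with $O(d^{D+1}\log(2T))$ bits achieves, in every order,*
$$\mathbb E\mathcal R\le32\kappa^2\Lambda^2\,\frac{d\log(2T+1)+1}T+8\kappa^2\varepsilon^2.$$
*If $\deg F=D$, one may take $\varepsilon=0$, with $\Lambda$ depending only on $F$.*

**Remark 2 (The dichotomy).** Suppose we ask for memory $\mathrm{poly}(d,\log T)$ and error $\mathrm{poly}(d,\log T)/T$ in every order, with exponents independent of $K$. Theorem 2 provides this for rational links. Corollary 1, with $A$ large, rules it out for all others. For finite $D=\deg F\ge5$, apply Theorem 1 with $q=D$ and $T=\lfloor d^{(D-1)/2}\rfloor$. It shows that error $\widetilde O(d/T)$ needs at least $d^{(D-3)/2}$ bits for large $d$. The optimal memory exponent therefore lies between $(D-3)/2$ and $D+1$.

**Remark 3.** The lower bound is asymptotic, and its constant is small. For the BT link, the Padé pair $Q(v)=1+v^2/12$, $P(v)=Q(v)/2+v/4$ has $\varepsilon<10^{-3}$. Moments up to order three thus give a small fixed bias in any order. The expensive goal is an error that keeps decreasing like $1/T$.

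## 5 Applications in Three Scenarios

### 5.1 Passive data collection

The passive guarantee of [1] is governed by the coverage of $\Phi=\mathbb E_x\phi(x,\pi^*(x))$. Good coverage does not protect against reordering.

Let the target prompt $i$ be uniform on $[n]$. Its two responses are the single token $(K,i)$ and the empty response. For a deterministic policy $\pi$, let $\mathrm{SubOpt}(\pi)$ be its expected reward gap to the optimal policy.

**Theorem 3.** *Every instance satisfies $\|\Phi\|_{\Sigma^{-1}}\le1$, and the policy greedy for $\hat\theta$ has suboptimality at most $\sqrt{\mathcal R(\hat\theta)}$. In the setting of Corollary 1, every $M$-bit learner that outputs a policy $\hat\pi$ has, on some instance and $\rho$-early rule,*
$$\mathrm{SubOpt}(\hat\pi)\ge c'\sqrt{d^{1-\gamma}/M}$$
*with probability at least $1-1/d$. The constant $c'>0$ is independent of $d,M,T$.*

Thus reordering changes the rate $\sqrt{d/T}$ to essentially $\sqrt{d/M}$.

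### 5.2 Active data collection

The construction uses an unknown feature law. A learner that draws its own queries from a fixed design knows $\nu$, and the classical method of moments then removes the problem.

**Proposition 2.** *If $\nu$ is known, then for every link and every order, $O(d\log(2T))$ bits suffice for $\mathbb E\mathcal R\le\kappa^2d/T$.*

Knowing only the covariance is not enough, since Assumption 1 already fixes it.

### 5.3 Order-invariant summaries

Additive summaries $\sum_t\psi(z_t,y_t)$ are convenient because they can be merged across machines. More generally, call a learner *order-invariant* if permuting its input never changes the law of its output. Such a learner has the same error before and after reordering. This gives the following consequence.

**Corollary 2.** *For order-invariant learners, the lower bounds of Theorems 1 and 3 hold on i.i.d. data in their original order.*

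By Proposition 1, an order-dependent learner does far better on those same streams. Dependence on order is therefore necessary for efficient one-pass BT estimation.

## 6 Conclusion

For the BT model, the memory savings of one-pass reward modeling depend on the arrival order. If that order may depend on honest labels, random subsampling is optimal up to a factor $d^\gamma\log d$. The same holds for every link that is not rational, while rational links admit summaries of size $\mathrm{poly}(d,\log T)$.

Two questions remain open. First, our instances have bounded rewards but $\|\theta^*\|_2=\Theta(\sqrt d)$. We do not determine the memory needed when both Euclidean bounds $B$ and $L$ are absolute constants. Second, a dense comparison takes about $d$ bits to store. For dense features, a further factor of about $d$ separates our lower bound from subsampling.

## Appendix A. Proof of Lemma 1

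**Step 1: choice of $K$.** Let $\Gamma_K=\{(K-1-2j)/K:0\le j\le K-1\}$. We claim that for some $K\ge2q$,
$$\deg P,\deg Q<q\ \text{ and }\ QF=P\text{ on }\Gamma_K\quad\Longrightarrow\quad Q=0. \tag{4}$$

Otherwise, take a counterexample $(P_K,Q_K)$ for each $K\ge 2q$ and normalize its joint coefficient vector to unit length. A subsequence converges to a pair $(P,Q)\ne(0,0)$. Every point of $[-1,1]$ is within $1/K$ of $\Gamma_K$, so continuity gives $QF=P$ on $[-1,1]$. Also $Q\ne0$, since $Q=0$ would force $P=0$. This contradicts $q\le\deg F$.

For $F=\sigma$ and $K=2q$, the hypothesis of (4) says that $Q-P-Pe^{-v}$ has $2q$ distinct real zeros. By Rolle's theorem, its $q$-th derivative has $q$ zeros. If $P\ne0$, that derivative is $e^{-v}$ times a nonzero polynomial of degree below $q$, which is impossible. Hence $P=0$, and then $Q=0$.

**Step 2: a surjective map.** Let $\mathcal S$ be the space of symmetric functions on $\{\pm1\}^k$, with the inner product of the uniform distribution. The elementary symmetric polynomials form an orthogonal basis. Let $\mathcal L$ be the span of those of degree below $q$, and let $\mathcal H$ be the span of the rest. Every element of $\mathcal L$ is a polynomial of degree below $q$ in $(\xi_1+\dots+\xi_k)/K$, a variable whose range is $\Gamma_K$.

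Define
$$B_\tau:\mathcal H\times\mathcal H\to\mathcal S,\qquad B_\tau(u,w)=u-p_\tau w.$$
If $f\in\mathcal S$ is orthogonal to the range of $B_0$, then $f\in\mathcal L$ and $p_0f\in\mathcal L$. By (4), $f=0$. Thus $B_0$ is onto and has a linear right inverse $R$.

**Step 3: perturbation.** Since $\|p_\tau-p_0\|_\infty\le|\tau|$, we have $B_\tau R=I+O(|\tau|)$. For small $|\tau|$ this operator has an inverse of norm at most $2$. Set
$$(u,w)=R(B_\tau R)^{-1}(p_\tau-p_0).$$
Then $u,w\in\mathcal H$, both have sup norm $O(|\tau|)$, and $p_0+u=p_\tau(1+w)$. Take $u_1^\tau=u$ and $u_0^\tau=w-u$. ∎

## Appendix B. Proof of Lemma 2

Put $a_t=c_t\zeta_t\chi_{V_t}(\beta)$. For $I\subseteq[T]$, write $a_I,c_I,\zeta_I$ for the products over $t\in I$.

**Step 1: one level at a time.** Let $0\le h\le\ell$, let $\mathcal J$ be any fixed family of $h$-subsets of $[T]$, and put $Z=\sum_{I\in\mathcal J}a_I$. We show that for every $t$,
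$$\big\|\mathbb E_0[Z\mid S_t,\beta]\big\|_{L^2(\mathbb P_0)}\le\sqrt2\cdot2^\ell4^{-h}. \tag{5}$$

For each state $s$ of positive probability, let $g_s(\beta)=\mathbb E_0[Z\mid S_t=s,\beta]$. Choose a function $\psi_s$ of $\beta$ with $\|\psi_s\|_2=1$ and $\langle g_s,\psi_s\rangle=\|g_s\|_2$. Define a function of the data by
$$Y_s=\mathbb E_\beta[Z\psi_s(\beta)]=\sum_{I\in\mathcal J}c_I\,\widehat{\psi_s}(V_I)\,\zeta_I.$$
The data are independent of $\beta$ under $\mathbb P_0$, so $\|g_s\|_2=\mathbb E_0[Y_s\mid S_t=s]$. By Jensen's inequality, the square of the left side of (5) satisfies
$$\sum_s\mathbb P_0(S_t=s)\|g_s\|_2^2\le\mathbb E_0Y_{S_t}^2\le\mathbb E_0\max_sY_s^2.$$

Condition on $W=(W_1,\dots,W_T)$. At most $G$ sets $I\in\mathcal J$ share any given value of $V_I$. Indeed, if $I_0$ is one of them, then $I\mapsto I\triangle I_0$ maps them injectively to sets counted by $G$. Parseval's identity therefore gives
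$$\mathbb E_0[Y_s^2\mid W]\le\eta^{2h}\sum_{I\in\mathcal J}\widehat{\psi_s}(V_I)^2\le\eta^{2h}G.$$

Given $W$, each $Y_s$ is a polynomial of degree at most $h$ in the signs $\zeta$. Take $p=1+M/\ell\ge2$. There are at most $2^M$ states, so Lemma 3 in Appendix F yields
$$
\mathbb E_0\Big[\max_sY_s^2\,\Big|\,W\Big]\le\Big(\sum_s\mathbb E_0\big[|Y_s|^p\mid W\big]\Big)^{2/p}
\le2^{2M/p}(p-1)^h\eta^{2h}G\le4^\ell16^{-h}G.
$$
Taking expectations proves (5).

**Step 2: all levels.** Expand the likelihood ratio. As in [16], group the sets of size at least $\ell$ by their $\ell$-th smallest element:
$$\prod_{t=1}^T(1+a_t)=\sum_{h<\ell}\sum_{|I|=h}a_I+\sum_{t=1}^TZ_t\prod_{t'>t}(1+a_{t'}),\qquad Z_t=\sum_{|I|=\ell,\ \max I=t}a_I.$$
Multiply by $\varphi(S_T,\beta)$ and apply $\mathbb E_0$. By Cauchy–Schwarz, (5) and $\varphi^2\le\varphi$, the first sum contributes at most
$$\sqrt{\mathbb E_0\varphi}\,\sum_{h\ge0}\sqrt2\cdot2^\ell4^{-h}\le2^{\ell+1}\sqrt{\mathbb E_0\varphi}.$$

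For the $t$-th term of the second sum, condition on $\beta$ and the first $t$ samples. The product $\prod_{t'>t}(1+a_{t'})$ is a probability density for the remaining samples, and the algorithm sees the past only through $S_t$. Hence the conditional expectation of $\varphi\prod_{t'>t}(1+a_{t'})$ is a function $\varphi_t(S_t,\beta)\in[0,1]$. By (5) with $h=\ell$, the term equals
$$\mathbb E_0[Z_t\,\varphi_t(S_t,\beta)]\le\sqrt2\cdot2^{-\ell}.$$
Summing over $t$ finishes the proof. ∎

## Appendix C. Proofs of Theorems 1 and 3

Take $K,C,\delta_0$ from Lemma 1. Let $b=\min\{F(-1),1-F(1)\}>0$, and set
$$\alpha=\frac{\rho b}4,\qquad \ell=\Big\lfloor\frac n{32}T^{-2/q}\Big\rfloor,\qquad c_1=\min\Big\{\delta_0,\frac{\alpha}{2^{k+2}C}\Big\},\qquad\delta=c_1\sqrt{\ell/M}.$$
Since $T\le d^{(q-1)/2}$, for large $d$ we have
$$M\ge\ell\ge\frac{d\,T^{-2/q}}{64K}\ge\frac{d^{1/q}}{64K}. \tag{6}$$
In particular, $\delta\le\delta_0$ and $|u_y^\tau|\le\alpha/2$ for $\tau=\pm\delta$. Draw $\beta$ and $\omega$ independently and uniformly. Then draw $T$ independent triples $(z,y,\text{mark})$ from (3).

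**Step 1: the instance is valid.** Fix $(\beta,\omega)$. All four entries of (3) are positive, and their sum is $1+u_0^\tau+u_1^\tau$. Given the indices $(j_1,\dots,j_k,i)$, each $u_y^\tau(\xi)$ is orthogonal to all polynomials of degree at most two in the signs, because $q\ge3$. This has three consequences.

- The total mass of (3) is one.
- A comparison is early with probability exactly $2\alpha$.
- The matrix $\mathbb Ezz^\top$ equals its value under the uniform law, namely $I/(K^2n)=I/(Kd)$.

By (2), $\mathbb P(y=1\mid z)=p_\tau(\xi)=F(z^\top\theta^*)$. So Assumption 1 holds. Given $(z,y)$, the probability of being early is at most $(3\alpha/2)/(b/2)\le\rho$. So the marks define a $\rho$-early rule.

Condition on the sequence of marks and on the learner's coins. Both are independent of $(\beta,\omega)$. Let $T_1\le T$ be the number of early comparisons. Given $(\beta,\omega)$, the two groups are independent i.i.d. samples. The late law depends only on $\beta$. The early law has density $1+u_y^\tau(\xi)/\alpha$ with respect to uniform $(z,y)$.

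**Step 2: the early comparisons are noisy parities.** Fix $\omega$, and let $\mathcal U=\{U\subseteq[k]:|U|\ge q\}$. Attach a set $U\in\mathcal U$ to each early comparison, so that $(z,y,U)$ has density
$$1+\frac{|\mathcal U|}{\alpha}\,\widehat{u_y^\tau}(U)\prod_{r\in U}s_r\beta_{r,j_r} \tag{7}$$
with respect to the uniform law. The coefficient in (7) has absolute value at most
$$\frac{2^kC\delta}\alpha\le\eta:=\frac14\sqrt{\ell/M},$$
so (7) is positive. Averaging it over $U$ recovers the early law. The learner simply ignores $U$.

Let $\zeta=\prod_{r\in U}s_r$ and $V=\{(r,j_r):r\in U\}$. Let $W$ consist of $U$, $y$, all the indices, and all the signs except $s_{\min U}$. The pair $(W,\zeta)$ is a one-to-one encoding of $(z,y,U)$. Under the uniform law, $\zeta$ is a uniform sign independent of $W$. Thus (7) has the form required by Lemma 2, and $\mathbb P_0$ does not depend on $\omega$.

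**Step 3: short dependencies are rare.** Work under $\mathbb P_0$. Fix $J\subseteq[T_1]$ with $|J|\le2\ell$, and condition on the sets $U_t$. Let $m_r$ count the $t\in J$ with $r\in U_t$, so that $\sum_rm_r\ge q|J|$.

For $V_J$ to be empty, the $m_r$ independent indices drawn in block $r$ must split into equal pairs. This is impossible for odd $m_r$. For even $m_r$, a union bound over pairings gives probability at most $(2\ell/n)^{m_r/2}$. The blocks are independent, so
$$\mathbb P_0(V_J=\emptyset)\le(2\ell/n)^{q|J|/2}.$$
Our choice of $\ell$ gives $T(2\ell/n)^{q/2}\le4^{-q}$. Hence $\mathbb E_0G\le\sum_{j\ge0}4^{-qj}\le2$.

**Step 4: the payload cannot be recovered.** Suppose the learner outputs $\hat\omega\in\{\pm1\}^n$. Call it successful if $\hat\omega$ agrees with $\omega$ in at least $3n/4$ coordinates. Let $\varphi_\omega(S,\beta)$ be its probability of success when it enters the late phase in state $S$.

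Given $S$ and $\beta$, the law of the output does not depend on $\omega$. Hoeffding's inequality therefore gives
$$\mathbb E_\omega\varphi_\omega(S,\beta)\le e^{-n/8}\quad\text{for every }(S,\beta).$$
Apply Lemma 2 to the $T_1$ early samples for each $\omega$. Then average over $\omega$, using concavity of the square root. Since $n\ge32\ell$, the success probability is at most
$$2^{\ell+1}e^{-n/16}+2T2^{-\ell}\le4T2^{-\ell}.$$
By (6), this is at most $1/d$ for large $d$. Now average over the marks and the coins. It follows that for some fixed $(\beta,\omega)$, the learner gets more than $n/4$ signs wrong with probability at least $1-1/d$.

**Proof of Theorem 1.** Let $\hat\omega_i$ be the sign of $\hat\theta_{K,i}$, with ties resolved as $+1$. Each wrong sign contributes at least $\delta^2$ to $\|\hat\theta-\theta^*\|_2^2$. On the event from Step 4, inequality (6) gives
$$\mathcal R(\hat\theta)\ge\frac{n\delta^2}{4Kd}=\frac{c_1^2\ell}{4K^2M}\ge\frac{c_1^2}{256K^3}\cdot\frac dM\,T^{-2/q}.\qquad∎$$

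**Proof of Theorem 3.** The vector $\Phi$ has at most $n$ nonzero entries, each equal to $1/(nK)$. Thus $\|\Phi\|_{\Sigma^{-1}}^2\le Kd/(nK^2)=1$.

On prompt $i$, the greedy policy loses at most $|\hat\theta_{K,i}-\theta^*_{K,i}|/K$. By Cauchy–Schwarz, its average loss is at most $\sqrt{\mathcal R(\hat\theta)}$.

For the lower bound, take $q=\lceil2A/\gamma\rceil+1$. Set $\hat\omega_i=1$ if $\hat\pi$ chooses the token on prompt $i$, and $\hat\omega_i=-1$ otherwise. Each wrong sign costs $\delta/K$ on its prompt. Step 4 gives $\mathrm{SubOpt}(\hat\pi)\ge\delta/(4K)$, and (6) gives $\delta^2\ge c_1^2d^{1-\gamma}/(64KM)$. ∎

## Appendix D. Proof of Theorem 2

Define the loss
$$\mathsf L(v,y)=\int_0^v\big(P(w)-yQ(w)\big)\,dw.$$
It is affine in $y$ and polynomial of degree at most $D+1$ in $v$. The empirical loss $\sum_t\mathsf L(z_t^\top\theta,y_t)$ is therefore determined by the tensors $\sum_tz_t^{\otimes j}$ and $\sum_ty_tz_t^{\otimes j}$ for $j\le D+1$. After scaling by $K^j$, their entries are integers in $[-T,T]$.

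The learner stores these integers. It outputs a minimizer $\hat\theta$ of the empirical loss over the grid $\Theta_T=\Theta\cap(\mathbb Z/T)^d$, with a fixed rule for ties. This output does not depend on the order.

Let $X_\theta=\mathsf L(z^\top\theta,y)-\mathsf L(z^\top\theta^*,y)$. The loss is $\Lambda$-Lipschitz, so $|X_\theta|\le2\Lambda$ and $\mathbb EX_\theta^2\le\Lambda^2\mathcal R(\theta)$. With $v=z^\top\theta$ and $v^*=z^\top\theta^*$,
$$\mathbb E[X_\theta\mid z]=\int_{v^*}^v\big(P(w)-F(v^*)Q(w)\big)\,dw\ge\frac{(v-v^*)^2}{2\kappa}-\varepsilon|v-v^*|\ge\frac{3(v-v^*)^2}{8\kappa}-2\kappa\varepsilon^2.$$
Take $\lambda=1/(8\kappa\Lambda^2)$ and put $\Delta(\theta)=\mathcal R(\theta)/(4\kappa)-2\kappa\varepsilon^2$. The inequality $e^{-x}\le1-x+x^2$ for $|x|\le1$ gives $\mathbb Ee^{-\lambda X_\theta}\le e^{-\lambda\Delta(\theta)}$. Summing over the grid,
$$\mathbb E\exp\Big(\lambda T\Delta(\hat\theta)-\lambda\sum_tX_{\hat\theta,t}\Big)\le(2T+1)^d.$$
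Some grid point is within $1/T$ of $\theta^*$ in sup norm, and $\|z\|_1=1$. Hence $\sum_tX_{\hat\theta,t}\le\Lambda$. Since $\lambda\Lambda\le1$, Jensen's inequality yields
$$\lambda T\,\mathbb E\Delta(\hat\theta)\le d\log(2T+1)+1,$$
which rearranges to the stated bound.

Finally, suppose $\deg F=D$, and take coprime $P,Q$ with $QF=P$. A zero of $Q$ in $[-1,1]$ would also be a zero of $P$, so there is none. Rescaling the pair gives $Q\ge1$. ∎

## Appendix E. Proofs of Propositions 1 and 2

Let $\mu=1/(\kappa Kd)$ and $g(\theta)=\mathbb E_\nu[F(z^\top\theta)z]$. Assumption 1 gives, for $\theta\in\Theta$,
$$\langle g(\theta)-g(\theta^*),\theta-\theta^*\rangle\ge\mu\|\theta-\theta^*\|_2^2,\qquad\|z\|_2^2=1/K. \tag{8}$$

**Proposition 1, part 1.** Start at $\theta_1=0$. At time $t$, subtract $(F(z_t^\top\theta_t)-y_t)z_t/(\mu t)$ and project onto $\Theta$. Then round each coordinate to an adjacent multiple of $1/T$, randomly and without bias. Rounding adds variance at most $d/(4T^2)\le1/(K\mu^2t^2)$. By (8), $E_t=\mathbb E\|\theta_t-\theta^*\|_2^2$ satisfies
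$$E_{t+1}\le\Big(1-\frac2t\Big)E_t+\frac2{K\mu^2t^2}.$$
Induction gives $E_{t+1}\le2/(K\mu^2t)$. Dividing by $Kd$ proves the claim.

**Proposition 1, part 2.** Reservoir sampling keeps a uniform $m$-subset of the arrival positions, independently of the data and the order. The corresponding original indices are thus a uniform $m$-subset independent of the data. After a random shuffle, the stored comparisons form an i.i.d. sample of size $m$. Apply part 1 to it. Each comparison takes $O(K\log(2d))$ bits. ∎

**Proposition 2.** Store $\sum_ty_tz_t$, and let $\bar v$ be this sum divided by $T$. Let $\Psi'=F$, and output the minimizer over $\Theta$ of $\mathbb E_\nu\Psi(z^\top\theta)-\bar v^\top\theta$. First-order optimality and (8) give
$$\mu\|\hat\theta-\theta^*\|_2\le\|\bar v-g(\theta^*)\|_2.$$
Since $\mathbb E\bar v=g(\theta^*)$, the right side has second moment at most $1/(KT)$. Hence $\mathbb E\mathcal R\le1/(\mu^2K^2dT)=\kappa^2d/T$. ∎

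## Appendix F. Supporting Lemma

**Lemma 3 (Bonami's inequality; [22, Theorem 9.21]).** *If $f:\{\pm1\}^T\to\mathbb R$ has degree at most $h$ and $p\ge2$, then $\|f\|_p\le(p-1)^{h/2}\|f\|_2$ under the uniform distribution.*
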